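# Exact recovery probability of general complex constellations for underdetermined MIMO systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper deals with the recovery of $N$ finite-alphabet complex symbols from $n$ linear observations when the alphabet is relaxed to its convex hull. Hajji, Aïssa-El-Bey and Amis obtained the exact noise-free success probability for equiprobable square QAM. First, we obtain it for every finite constellation and every system size. We assume i.i.d. symbols for which all corners of the hull have the same probability $\kappa$, and a generic channel whose law is invariant under column sign changes. The result depends on the source only through $\kappa$ and the mass $\beta$ of the hull boundary, and the phase transition is at $n/N=1-\kappa-\beta/4$. Next, we show that the formula holds for each fixed generic channel when the edges of the hull come in parallel pairs of equal mass. No other i.i.d. source has a channel-independent success probability at all sizes. For full-spark channels with uniform column phases, we also give the probability of recovering each individual word. Finally, under the same channel assumptions and Gaussian noise, we derive the exact high-SNR law of the detector residual.

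*Keywords:* Compressed sensing, underdetermined system, convex relaxation, Wendel's theorem, phase transition, massive MIMO.

## 1. Introduction

A receiver with fewer antennas than transmitted streams cannot invert its channel, so it has to rely on the finite alphabet of the sources. A standard tractable approach replaces the alphabet by its convex hull. The basic question is then how often the transmitted word is the only point of the relaxed set that explains the observations.

For real alphabets the answer is known exactly. Mangasarian and Recht [2] reduced the binary case to Wendel's theorem [3]. Donoho and Tanner [4] counted the faces of randomly projected hypercubes, and larger alphabets were studied in [5]. In [1, Theorem 3.1], Hajji *et al.* treated complex channels with equiprobable $p^2$-QAM symbols. They gave the success probability at each size and located the transition at $n/N=(p-1)/p$. Their argument requires the hull to be a product of intervals, which excludes 8-PSK, APSK and cross QAM.

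Other shapes have been approached through Gaussian models. For a real i.i.d. Gaussian matrix, the conic Crofton formula expresses the success probability through intrinsic volumes [6, 7]. It requires a kernel that is uniformly distributed among real subspaces. This fails for a complex channel, whose kernel is a complex subspace. The symbol error rate of the box relaxation was determined in [8]. That analysis was extended to general complex constellations by Abbasi *et al.* [9] and by Alrashdi and Sifaou [10]. These results are large-system limits for i.i.d. Gaussian channels. To our knowledge, no formula valid at all finite sizes has been given even for 8-PSK in i.i.d. Rayleigh fading.

In this paper, we show that a distribution-free formula exists for every planar constellation. The indicator of success is a linear functional of the indicator function of a tangent cone. We may therefore average the cones before looking at the channel. After averaging over symbols and signs, only linear subspaces remain, and their contribution is a matter of rank.

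Linearization by the Euler characteristic is classical in integral geometry [7], and our cone identity rests on the planar Brianchon–Gram relation. Counts that do not depend on the generic configuration go back to [3] and to the theory of hyperplane arrangements [11, 12]; see [13] for a recent treatment by wall-crossing. For centrally symmetric hulls, the face counts of [11] offer another route to the deterministic part of our result.

The contributions are the following: **(i)** the exact success probability and the phase transition for any constellation with equally likely corners, over generic sign-symmetric channels; **(ii)** the same formula for each fixed generic channel when the source is balanced; **(iii)** a converse showing that only balanced sources have this property at all sizes; **(iv)** the exact probability for each word under uniform column phases; **(v)** the high-SNR law of the residual. For equiprobable square QAM the threshold remains $(p-1)/p$, and the formula of [1] is shown to hold matrix by matrix.

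Section 2 presents the models and the results we build on. Section 3 treats noise-free recovery and Section 4 the noisy case. Section 5 concludes, and three proofs are deferred to the appendices.

*Notations:* We identify $\mathbb C^N$ with $\mathbb R^{2N}$ and write $j^2=-1$. Subspaces, dimensions and inner products are real unless stated otherwise. A *product subspace* has the form $U_1\times\dots\times U_N$, with each $U_i$ a subspace of $\mathbb C$. The indicator function of $S$ is $\mathbb 1_S$, and $(g_1\otimes\dots\otimes g_N)(\mathbf v)=\prod_i g_i(v_i)$. The projection onto a closed convex set $S$ is $\Pi_S$, and $\Phi$ is the standard normal distribution function. The matrix $\boldsymbol\Theta$ is diagonal, with independent entries uniform on the unit circle.

## 2. System model and overview

### 2.1. Noise-free systems

Let $\mathcal A\subset\mathbb C$ have $M\ge2$ points. Its convex hull $K$ has dimension $d\in\{1,2\}$. The observation is $\mathbf y=\mathbf H\mathbf x$, with $\mathbf H\in\mathbb C^{n\times N}$ and $\mathbf x\in\mathcal A^N$. The receiver solves the linear feasibility problem

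$$(P_1):\qquad\text{find }\mathbf z\in K^N\quad\text{subject to}\quad\mathbf H\mathbf z=\mathbf y .$$

We say that $\mathbf x$ is *recovered* if it is the only solution. Unless a word is fixed explicitly, the symbols are i.i.d., independent of $\mathbf H$, with a law $\mu$ that is positive on $\mathcal A$. We call $(\mathcal A,\mu)$ the source and write $\rho(\mathbf H)$ for the probability of recovery given $\mathbf H$.

Let $c_1,\dots,c_m$ be the corners of $K$ in counterclockwise order, with indices modulo $m$. Edge $s$ is the half-open segment $[c_s,c_{s+1})$. We set

$$u_s=c_{s+1}-c_s,\qquad \ell_s=\mathbb Ru_s,\qquad\beta_s=\mu\big([c_s,c_{s+1})\big),\qquad\beta=\sum_{s=1}^m\beta_s .$$

If $d=2$, then $\beta$ is the probability that a symbol lies on the boundary of $K$. If $d=1$, there are two edges, which traverse $K$ in opposite directions, so inner points count twice in $\beta$.

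**Definition 2.1.** *The source is* corner-uniform *if all corners have the same probability $\kappa$. It is* balanced *if, in addition, each edge is parallel to another edge of the same mass.*

Every equiprobable constellation is corner-uniform. So are square QAM, cross QAM and APSK with probabilities that depend only on the symbol energy, provided the corners have equal energy. A centrally symmetric corner-uniform source is balanced.

For square QAM, $(P_1)$ is equivalent to the simplicity-based program of [1], whose main result is the following.

**Theorem 2.1** (Hajji *et al.* [1]). *For equiprobable $p^2$-QAM, $n<N$ and an i.i.d. complex Gaussian channel, the probability of recovery is*

$$\sum_{k=0}^{2n-1}\binom{2N}{k}\Big(\frac2p\Big)^{2N-k}\Big(\frac{p-2}p\Big)^kP_{2n-k,2N-k},\qquad P_{r,l}=2^{1-l}\sum_{i=0}^{r-1}\binom{l-1}{i}.\tag{1}$$

*Under proportional growth, it tends to $0$ below the ratio $n/N=(p-1)/p$ and to $1$ above it.*

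We use two classical forms of the Euler characteristic.

**Theorem 2.2** (see [14, Chapter I] and [7]). *In a finite-dimensional real space:*

*(i) There is a linear functional $\chi$ on the span of the indicator functions of closed convex sets such that $\chi(\mathbb 1_C)=1$ for every nonempty closed convex set $C$.*

*(ii) There is a linear functional $e$ on the span of the indicator functions of polyhedral cones such that $e(\mathbb 1_C)=(-1)^{\dim C}$ if $C$ is a subspace, and $e(\mathbb 1_C)=0$ otherwise.*

In (ii) one may take $e(g)=\chi(g)-\chi(g\mathbb 1_S)$, where $S$ is the boundary of a cube centered at the origin. Indeed, $C\cap S$ is a sphere of dimension $\dim C-1$ when $C$ is a subspace, and is contractible otherwise.

### 2.2. Noisy systems

In the noisy model, $\mathbf y=\mathbf H\mathbf x+\sigma\boldsymbol\zeta$. The $2n$ real coordinates of $\boldsymbol\zeta$ are i.i.d. standard normal and independent of $(\mathbf H,\mathbf x)$. The detector returns any solution of

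$$(P_2):\qquad\hat{\mathbf x}\in\arg\min_{\mathbf z\in K^N}\|\mathbf y-\mathbf H\mathbf z\| .$$

## 3. Tangent cone averaging for the noise-free recovery

### 3.1. Channel assumptions and theoretical study

Call a product subspace *admissible* if each factor is $\{0\}$, one of the lines $\ell_s$, or, when $d=2$, the plane $\mathbb C$.

**Definition 3.1.** *A matrix $\mathbf H$ is* generic *if*

$$\dim\mathbf HU=\min(\dim U,2n)\tag{2}$$

*for every admissible $U$. It has* full spark *if any $\min(n,N)$ of its columns are independent over $\mathbb C$. A random matrix $\mathbf H$ is* sign-symmetric *if $\mathbf H\mathbf D$ has the law of $\mathbf H$ for every diagonal $\mathbf D$ with entries $\pm1$. It is* phase-symmetric *if this holds for every diagonal unitary $\mathbf D$.*

Column sign changes preserve genericity. The next lemma, proved in Appendix A, shows that genericity is a mild requirement. A separate argument is needed because the entries of the real form of a complex matrix are not independent.

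**Lemma 3.1.** *(i) If $\mathbf G$ has full spark and $U$ is any fixed product subspace, then $\mathbf H=\mathbf G\boldsymbol\Theta$ satisfies (2) almost surely.*

*(ii) The non-generic matrices form the zero set of a nonzero real polynomial in $(\operatorname{Re}\mathbf H,\operatorname{Im}\mathbf H)$.*

In particular, a channel with a density is almost surely generic. If $2n\ge dN$, a generic matrix is injective on $K^N$ and every word is recovered. It remains to study $2n<dN$.

For a corner-uniform source, let $V$ be the integer-valued random variable with generating function

$$\mathbb E\,t^V=q(t)^N,\qquad q(t)=\kappa+\frac\beta2\,t+\Big(1-\kappa-\frac\beta2\Big)t^2 .\tag{3}$$

The last coefficient is positive if $d=2$, since then $\kappa\le1/3$ and $\beta\le1$. It is zero if $d=1$. We define

$$Q_{n,N}=2\Pr\big(V\in\{1,3,\dots,2n-1\}\big),\qquad\delta=1-\kappa-\frac\beta4 .\tag{4}$$

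The mean of $V$ is $2\delta N$. Its variance is $\tau^2N$, where $\tau^2=4\kappa+\beta/2-(2\kappa+\beta/2)^2>0$.

**Theorem 3.1.** *Let the source be corner-uniform and let $2n<dN$.*

*(i) If $\mathbf H$ is sign-symmetric and almost surely generic, the probability of recovery equals $Q_{n,N}$. For any sign-symmetric $\mathbf H$, it is at most $Q_{n,N}$.*

*(ii) If the source is balanced, then $\rho(\mathbf H)=Q_{n,N}$ for every generic matrix, and $\rho(\mathbf H)\le Q_{n,N}$ for every matrix.*

*(iii) The number $\exp\big(-2(n-\delta N)^2/N\big)$ is an upper bound on $Q_{n,N}$ when $n\le\delta N$, and on $1-Q_{n,N}$ when $n\ge\delta N$. Moreover, for an absolute constant $C_0$,*

$$\left|Q_{n,N}-\Phi\!\left(\frac{2(n-\delta N)}{\tau\sqrt N}\right)\right|\le\frac{C_0}{\tau\sqrt N}.$$

The proof relies on two propositions. Let $T_a$ be the cone generated by $K-a$, and put $T_{\mathbf x}=T_{x_1}\times\dots\times T_{x_N}$. This polyhedral cone consists of the feasible directions of $K^N$ at $\mathbf x$. Hence

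$$\mathbf x\text{ is recovered}\iff\ker\mathbf H\cap T_{\mathbf x}=\{\mathbf 0\}.\tag{5}$$

The first proposition expresses this event through the linear functional

$$\Lambda_{\mathbf H}(g)=e(g\,\mathbb 1_{\ker\mathbf H})-e(g).$$

**Proposition 3.1.** *Let $T\subset\mathbb C^N$ be a polyhedral cone whose lineality space $U=T\cap(-T)$ satisfies (2).*

*(i) $\Lambda_{\mathbf H}(\mathbb 1_U)$ equals $2$ if $\dim U\in\{1,3,\dots,2n-1\}$, and $0$ otherwise.*

*(ii) If $T\ne U$ or $\dim U>2n$, then $\Lambda_{\mathbf H}(\mathbb 1_T)$ equals $1$ if $\ker\mathbf H\cap T=\{\mathbf 0\}$, and $0$ otherwise.*

*Proof of Proposition 3.1.* Let $L=\ker\mathbf H$ and $k=\dim U$. By (2),

$$\Lambda_{\mathbf H}(\mathbb 1_U)=(-1)^{\max(k-2n,0)}-(-1)^k,$$

which gives (i). It also gives (ii) when $T=U$ and $k>2n$, because then $L\cap T\neq\{\mathbf 0\}$.

Suppose that $T\ne U$, so that $e(\mathbb 1_T)=0$. By Theorem 2.2, it suffices to show that $L\cap T$ is not a nonzero subspace. Such a subspace would lie in $U$. Then $\mathbf H$ would not be injective on $U$, and (2) would give $\mathbf HU=\mathbb C^n$. Take $\mathbf v\in T\setminus U$, and $\mathbf u\in U$ with $\mathbf H\mathbf u=\mathbf H\mathbf v$. The vector $\mathbf v-\mathbf u$ lies in $L\cap T$ but not in $U$, a contradiction. $\square$

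The second proposition computes the average cone $f=\sum_a\mu(a)\mathbb 1_{T_a}$. We write $f_\pm(v)=\frac12\big(f(v)\pm f(-v)\big)$. The inner half-plane of edge $s$ is $P_s=\{v:\operatorname{Im}(\bar u_sv)\ge0\}$.

**Proposition 3.2.** *For a corner-uniform source,*

$$f_+=\kappa\,\mathbb 1_{\{0\}}+\sum_s\frac{\beta_s}2\,\mathbb 1_{\ell_s}+\Big(1-\kappa-\frac\beta2\Big)\mathbb 1_{\mathbb C},\qquad f_-=\sum_s\frac{\beta_s}2\big(\mathbb 1_{P_s}-\mathbb 1_{-P_s}\big).\tag{6}$$

*If the source is balanced, then $f_-=0$. Otherwise $f_-$ is nonzero throughout some open sector.*

*Proof of Proposition 3.2.* If $d=1$, the two corner cones are opposite rays and all other cones equal $\ell_1$. Thus $f=\kappa\mathbb 1_{\{0\}}+(1-\kappa)\mathbb 1_{\ell_1}$. This agrees with (6), since $\beta_1=\beta_2=1-\kappa$ and $P_2=-P_1$.

If $d=2$, then $T_{c_s}=P_{s-1}\cap P_s$. We claim that

$$\sum_s\mathbb 1_{P_{s-1}\cap P_s}=\mathbb 1_{\{0\}}+\sum_s\mathbb 1_{P_s}-\mathbb 1_{\mathbb C}.\tag{7}$$

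Both sides equal $m$ at the origin. Let $v\ne0$. The vectors $u_s$ span the plane, sum to zero, and turn monotonically once around the circle. The indices $s$ with $v\in P_s$ therefore form a nonempty proper cyclic interval. The number of consecutive pairs in such an interval is its size minus one, which proves (7).

A non-corner symbol on edge $s$ has cone $P_s$, and an interior symbol has cone $\mathbb C$. Adding their contributions to $\kappa$ times (7) yields

$$f=\kappa\mathbb 1_{\{0\}}+\sum_s\beta_s\mathbb 1_{P_s}+(1-\kappa-\beta)\mathbb 1_{\mathbb C}.$$

Now (6) follows from $\mathbb 1_{P_s}+\mathbb 1_{-P_s}=\mathbb 1_{\mathbb C}+\mathbb 1_{\ell_s}$.

For a balanced source, the terms of $f_-$ cancel in pairs. Otherwise $f_-$ has a nonzero jump across some line $\ell_s$, so it is nonzero on one of the adjacent sectors. $\square$

*Proof of Theorem 3.1.* The coefficients of $f_+$ in (6) are nonnegative and sum to one. Let $U_1,\dots,U_N$ be independent random subspaces of $\mathbb C$ drawn with these probabilities, and let $U=\prod_iU_i$. Then $U$ is admissible, $\dim U$ has the law of $V$, and

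$$f_+^{\otimes N}=\mathbb E\,\mathbb 1_U .\tag{8}$$

Fix a generic $\mathbf H$ and a sign matrix $\mathbf D=\operatorname{diag}(\varepsilon_i)$. By (5), $\mathbf H\mathbf D$ recovers $\mathbf x$ exactly when $\ker\mathbf H\cap\mathbf DT_{\mathbf x}=\{\mathbf 0\}$. The lineality space of $\mathbf DT_{\mathbf x}$ is admissible. If this cone is itself a subspace, its dimension is $dN>2n$. Proposition 3.1(ii) thus applies to every word, and averaging over words gives

$$\rho(\mathbf H\mathbf D)=\Lambda_{\mathbf H}\Big(\bigotimes_{i=1}^N(f_++\varepsilon_if_-)\Big).\tag{9}$$

We average over the signs and use (8) and Proposition 3.1(i):

$$2^{-N}\sum_{\mathbf D}\rho(\mathbf H\mathbf D)=\Lambda_{\mathbf H}\big(f_+^{\otimes N}\big)=\mathbb E\,\Lambda_{\mathbf H}(\mathbb 1_U)=Q_{n,N}.\tag{10}$$

Taking the expectation over a sign-symmetric channel proves the equality in (i). For a balanced source $f_-=0$, so (9) does not depend on $\mathbf D$. This proves the equality in (ii).

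Condition (5) is open in $\mathbf H$, because the unit vectors of $T_{\mathbf x}$ form a compact set. Generic matrices are dense by Lemma 3.1. Hence, for any $\mathbf H$, there is a generic $\mathbf H'$ with $\rho(\mathbf H'\mathbf D)\ge\rho(\mathbf H\mathbf D)$ for all sign matrices $\mathbf D$. The inequalities in (i) and (ii) follow.

For (iii), we first show that

$$\Pr(V\le2n-1)\le Q_{n,N}\le\Pr(V\le2n).\tag{11}$$

We can write

$$q(t)=\begin{cases}\frac{1+t}2\big(2\kappa+(\beta-2\kappa)t\big)+(1-\beta)t^2,&d=2,\\[2pt] 2\kappa\,\frac{1+t}2+(1-2\kappa)t,&d=1,\end{cases}$$

with nonnegative coefficients. The law of $V$ is therefore a mixture of the constant $dN$ and of laws of the form $V'+B$, where $B$ is a fair bit independent of the integer $V'\ge0$. For the constant, all three members of (11) vanish. In the other case,

$$2\Pr\big(V'+B\in\{1,3,\dots,2n-1\}\big)=\Pr(V'\le2n-1),$$

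and this lies between $\Pr(V'+B\le2n-1)$ and $\Pr(V'+B\le2n)$. This proves (11).

Finally, $V/2$ is a sum of $N$ i.i.d. variables in $[0,1]$ with mean $\delta$. Their third absolute central moment is at most their variance $\tau^2/4$. Hoeffding's inequality and the Berry–Esseen theorem, applied to (11), give (iii). $\square$

Statement (i) covers Rayleigh fading with independent columns and arbitrary nonsingular receive correlations. It also covers any fixed generic channel with random sign scrambling at the transmitters. Statement (ii) covers every channel law with a density, including Rician fading and nonsingular transmit correlation.

### 3.2. Recovery of a prescribed word

When the columns have uniform phases, no assumption on the data is needed. If $T_a$ is a subspace, put $q_a(t)=t^{\dim T_a}$. Otherwise $T_a$ is a wedge of angle $\alpha_a\in[0,\pi]$, and we put

$$q_a(t)=\frac{1+t}2\Big(1-\frac{\alpha_a}\pi+\frac{\alpha_a}\pi\,t\Big).\tag{12}$$

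Given a word $\mathbf x$, let $U_{\mathbf x}$ be a random product subspace with independent factors in $\{\{0\},\mathbb R,\mathbb C\}$, where the dimension of factor $i$ has generating function $q_{x_i}$. We take $U_{\mathbf x}$ independent of $\boldsymbol\Theta$ and set $V_{\mathbf x}=\dim U_{\mathbf x}$. The following lemma is proved in Appendix B.

**Lemma 3.2.** *Let $\Psi$ be a linear functional on the span of the indicator functions of polyhedral cones of $\mathbb C^N$. Suppose that $\Psi(\mathbb 1_C)$ is bounded over all such cones $C$, and that $\Psi(\mathbb 1_{\boldsymbol\Theta C})$ is measurable in $\boldsymbol\Theta$. Then*

$$\mathbb E\,\Psi(\mathbb 1_{\boldsymbol\Theta T_{\mathbf x}})=\mathbb E\,\Psi(\mathbb 1_{\boldsymbol\Theta U_{\mathbf x}}).$$

The functionals used below take finitely many values on such cones, on semialgebraic sets of phases. They therefore satisfy both conditions.

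**Theorem 3.2.** *Let $2n<dN$, and let $\mathbf H$ be phase-symmetric and almost surely of full spark. Then each word $\mathbf x\in\mathcal A^N$ is recovered with probability*

$$2\Pr\big(V_{\mathbf x}\in\{1,3,\dots,2n-1\}\big).\tag{13}$$

*This probability obeys the exponential bounds of Theorem 3.1(iii), with $\delta N$ replaced by $\frac12\mathbb EV_{\mathbf x}$.*

*Proof of Theorem 3.2.* By phase symmetry and conditioning, we may take $\mathbf H=\mathbf G\boldsymbol\Theta$ with $\mathbf G$ fixed and of full spark. By Lemma 3.1(i) and Proposition 3.1(ii), the probability of recovery is $\mathbb E\,\Lambda_{\mathbf G}(\mathbb 1_{\boldsymbol\Theta T_{\mathbf x}})$. Lemma 3.2 replaces $T_{\mathbf x}$ by $U_{\mathbf x}$. Lemma 3.1(i) and Proposition 3.1(i) then give (13).

By (12), either $V_{\mathbf x}=dN$ or $V_{\mathbf x}$ has a fair bit as an independent summand. Thus (11) holds for $V_{\mathbf x}$, and Hoeffding's inequality applies as before. $\square$

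Averaging (13) over the words gives the success probability for any coded or shaped source that is independent of the channel.

### 3.3. Necessity of the balance condition

The next theorem, proved in Appendix C, is the converse of Theorem 3.1(ii).

**Theorem 3.3.** *The function $\rho$ takes at least two values on the generic $n\times N$ matrices in each of the following cases:*

*(i) the source is corner-uniform but not balanced, and $2\le n<N$;*

*(ii) the source is not corner-uniform, $n=1$, and $N$ is large enough.*

*Consequently, $\rho$ is constant on the generic matrices of every size if and only if the source is balanced.*

### 3.4. Examples

For an equiprobable, non-collinear constellation with $b$ points on the boundary of its hull, we have $\kappa=1/M$ and $\beta=b/M$. Therefore

$$q(t)=\frac{1+\frac b2t+\big(M-1-\frac b2\big)t^2}{M},\qquad\delta=1-\frac{b+4}{4M}.\tag{14}$$

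The angles and side lengths of the hull play no role. Table 1 lists common cases. For instance, 16-QAM and 16-APSK have the same success probability at every size.

| Constellation | $M\beta$ | Threshold $\delta$ | Balanced |
|---|---|---|---|
| $M$-PAM | $2(M-1)$ | $(M-1)/(2M)$ | yes |
| $M$-PSK, $M\ge3$ | $M$ | $3/4-1/M$ | for even $M$ only |
| $p^2$-QAM | $4(p-1)$ | $(p-1)/p$ | yes |
| 16-APSK (4 inner, 12 outer points) | $12$ | $3/4$ | yes |
| Cross 32-QAM | $16$ | $27/32$ | yes |

Table 1: Thresholds for equiprobable symbols.

For $p^2$-QAM, $q(t)=\big((1+(p-1)t)/p\big)^2$, so $V$ is binomial with parameters $2N$ and $(p-1)/p$. Then

$$Q_{n,N}=\frac{2}{p^{2N}}\sum_{r=1}^n\binom{2N}{2r-1}(p-1)^{2r-1}.$$

To recover (1), draw $k$ from the binomial law with parameters $2N$ and $(p-2)/p$, and write $V$ as $k$ plus $2N-k$ fair bits. Removing one bit, as in the proof of (11), gives the factor $P_{2n-k,2N-k}$.

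For 8-PSK, the coefficients of $t$ and $t^3$ in $(1+4t+3t^2)^3$ are $12$ and $136$. Every generic $2\times3$ channel therefore recovers exactly $296$ of the $512$ words, and no channel of this size recovers more.

## 4. Application of the averaging principle to noisy MIMO transmission

For a solution $\hat{\mathbf x}$ of $(P_2)$, define the normalized fitting error and the normalized residual by

$$E_\sigma=\sigma^{-2}\|\mathbf H(\hat{\mathbf x}-\mathbf x)\|^2,\qquad S_\sigma=\sigma^{-2}\|\mathbf y-\mathbf H\hat{\mathbf x}\|^2 .$$

Their reduction to a tangent cone at high SNR is standard [15], as is the appearance of chi-square mixtures [16]. The mixing weights are intrinsic volumes of $\mathbf HT_{\mathbf x}$, and these depend on the channel and the word. The next theorem identifies their averages exactly.

**Theorem 4.1.** *Let $n,N\ge1$, and assume one of the following:*

*(a) the source is corner-uniform, and $\mathbf H$ is sign-symmetric and almost surely generic;*

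*(b) the source is balanced, and $\mathbf H$ is a fixed generic matrix;*

*(c) the word $\mathbf x$ is fixed, and $\mathbf H$ is phase-symmetric and almost surely of full spark.*

*Put $W=\min(V,2n)$ in cases (a) and (b), and $W=\min(V_{\mathbf x},2n)$ in case (c). As $\sigma\to0$, the pair $(E_\sigma,S_\sigma)$ converges almost surely to a pair $(E_0,S_0)$. Its law is the mixture, with weights $\Pr(W=k)$, of the laws of two independent chi-square variables with $k$ and $2n-k$ degrees of freedom.*

*Moreover, $E_\sigma\le E_0$ and $S_\sigma\ge S_0$ for every $\sigma>0$. In particular, $\sup_{\sigma>0}\mathbb EE_\sigma=\mathbb EW$.*

*Proof of Theorem 4.1.* Let $C=\mathbf HT_{\mathbf x}$ and $B_\sigma=\sigma^{-1}\mathbf H(K^N-\mathbf x)$. The compact convex sets $B_\sigma$ contain the origin and increase to the polyhedral cone $C$ as $\sigma$ decreases to $0$. The vector $\mathbf w=\sigma^{-1}\mathbf H(\hat{\mathbf x}-\mathbf x)$ equals $\Pi_{B_\sigma}\boldsymbol\zeta$. It coincides with $\Pi_C\boldsymbol\zeta$ as soon as that point belongs to $B_\sigma$. The limits are thus

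$$E_0=\|\Pi_C\boldsymbol\zeta\|^2,\qquad S_0=\operatorname{dist}(\boldsymbol\zeta,C)^2=\|\boldsymbol\zeta\|^2-E_0 .$$

The inclusion $B_\sigma\subset C$ gives $S_\sigma\ge S_0$. Since $\mathbf 0\in B_\sigma$ and $\mathbf w\in C$, we have $\|\mathbf w\|^2\le\langle\boldsymbol\zeta,\mathbf w\rangle\le\langle\Pi_C\boldsymbol\zeta,\mathbf w\rangle$. Hence $E_\sigma\le E_0$.

To find the law, fix $\boldsymbol\zeta$, a matrix $\mathbf G$ and $r\ge0$. The set $Z=\{\mathbf v:\|\boldsymbol\zeta-\mathbf G\mathbf v\|\le r\}$ is closed and convex. By Theorem 2.2(i), the functional $\Psi(g)=\chi(g\mathbb 1_Z)$ is linear. For a polyhedral cone $T$, the value $\Psi(\mathbb 1_T)$ is the indicator of the event $\operatorname{dist}(\boldsymbol\zeta,\mathbf GT)\le r$.

In cases (a) and (b), we repeat the averaging in (8)–(10) with $\Psi$ in place of $\Lambda_{\mathbf H}$. In case (c), we use Lemma 3.2 and take $U=U_{\mathbf x}$. In each case we find that, given $\boldsymbol\zeta$, the variable $S_0$ has the law of $\operatorname{dist}(\boldsymbol\zeta,\mathbf HU)^2$, with $U$ independent of $(\mathbf H,\boldsymbol\zeta)$. Therefore $(E_0,S_0)$ has the law of the squared norms of the components of $\boldsymbol\zeta$ in $\mathbf HU$ and in its orthogonal complement.

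The subspace $\mathbf HU$ is independent of $\boldsymbol\zeta$, and by (2) its dimension has the law of $W$. This gives the stated mixture. The last assertion follows by dominated convergence. $\square$

When $2n\ge dN$, cases (a) and (b) give $\mathbb E\|\mathbf H(\hat{\mathbf x}-\mathbf x)\|^2\le2\delta N\sigma^2$, and the ratio of the two sides tends to one as $\sigma\to0$. The noise-free threshold thus also measures the noise retained by the detector.

## 5. Conclusions

We determined the exact success probability of the convex hull relaxation for every planar constellation with equally likely corners, over generic sign-symmetric channels. Two parameters of the source fix this probability and its transition at $n/N=1-\kappa-\beta/4$. The balanced sources are exactly the i.i.d. sources for which the probability is the same on all generic channels of each size. Uniform column phases give a formula for each individual word. In the noisy case our results concern the fitting error and the residual; they do not give the symbol error probability at finite size.

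## Appendix A. Generic complex matrices

*Proof of Lemma 3.1.* If $n\ge N$, then $\mathbf G$ is injective and (i) is immediate. Let $n<N$. By changing the dimension of one factor at a time, we find a product subspace of dimension $2n$ that contains $U$ or is contained in $U$. If $\mathbf H$ is injective on that subspace, then (2) holds for $U$. We may therefore assume that $\dim U=2n$.

Then $U$ has $k$ factors equal to $\mathbb C$ and $2r$ factors that are lines, with $k+r=n$. The case $r=0$ follows from full spark. Otherwise, take the quotient of $\mathbb C^n$ by the complex span of the $k$ columns attached to the planes. The columns attached to the lines become vectors $\mathbf g_1,\dots,\mathbf g_{2r}\in\mathbb C^r$, any $r$ of which are independent over $\mathbb C$.

We absorb the directions of the lines into the phases. It remains to show that $z_1\mathbf g_1,\dots,z_{2r}\mathbf g_{2r}$ are almost surely independent over $\mathbb R$ when the $z_l$ are independent uniform phases. Real independence is equivalent to the nonvanishing of

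$$\det\begin{pmatrix}z_1\mathbf g_1&\cdots&z_{2r}\mathbf g_{2r}\\ \bar z_1\bar{\mathbf g}_1&\cdots&\bar z_{2r}\bar{\mathbf g}_{2r}\end{pmatrix}=\sum_{|S|=r}\pm\det(\mathbf g_l)_{l\in S}\;\overline{\det(\mathbf g_l)_{l\notin S}}\;\prod_{l\in S}z_l\prod_{l\notin S}\bar z_l ,$$

where we used the Laplace expansion along the first $r$ rows. Different sets $S$ give different characters of the torus, and every coefficient is nonzero. The determinant is thus a nonzero trigonometric polynomial, and it vanishes only on a null set. This proves (i).

For each admissible $U$, the failure of (2) is the vanishing of a sum of squared real minors. This polynomial is nonzero, by (i) applied to a Vandermonde matrix with distinct nodes. The product over the finitely many admissible subspaces gives (ii). $\square$

## Appendix B. Proof of Lemma 3.2

We replace the factors of $T_{\mathbf x}$ one at a time. Fix all factors but one. Let $F(C)$ be the expectation of $\Psi$ on the randomly rotated product when the remaining factor is the planar cone $C$. Then $F$ is bounded and rotation invariant, and it respects linear relations between indicator functions. If the factor is a subspace, rotation invariance is all that is needed.

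For $\alpha\in[0,\pi]$, let $C_\alpha=\{re^{j\theta}:r\ge0,\ 0\le\theta\le\alpha\}$. When $\alpha+\alpha'\le\pi$,

$$\mathbb 1_{C_{\alpha+\alpha'}}+\mathbb 1_{e^{j\alpha}C_0}=\mathbb 1_{C_\alpha}+\mathbb 1_{e^{j\alpha}C_{\alpha'}} .$$

The function $\alpha\mapsto F(C_\alpha)-F(C_0)$ is therefore additive and bounded on $[0,\pi]$, hence linear. Adding the indicators of two opposite rays, and of two opposite half-planes, gives

$$2F(C_0)=F(\{0\})+F(\mathbb R),\qquad2F(C_\pi)=F(\mathbb R)+F(\mathbb C).$$

It follows that

$$F(C_\alpha)=\frac{\pi-\alpha}{2\pi}F(\{0\})+\frac12F(\mathbb R)+\frac\alpha{2\pi}F(\mathbb C).$$

These weights are the coefficients of (12), which completes the replacement. $\square$

## Appendix C. Proof of Theorem 3.3

*Statement (i).* A corner-uniform collinear source is balanced, so $d=2$. Suppose that $\rho$ is constant on the generic matrices. We multiply (9) by $\varepsilon_1\varepsilon_2$ and average over the signs. For every generic $\mathbf H$, this gives

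$$\mathbb E\,\Lambda_{\mathbf H}(f_-\otimes f_-\otimes\mathbb 1_{U'})=0,\tag{C.1}$$

where $U'=U_3\times\dots\times U_N$ is drawn as in (8).

Fix $U'$ and let $Y=\ker\mathbf H\cap(\mathbb C^2\times U')$. By genericity, $\dim Y=\max(\dim U'+4-2n,0)$. By (6) and Proposition 3.1(ii),

$$\Lambda_{\mathbf H}(f_-\otimes f_-\otimes\mathbb 1_{U'})=\sum_{s,s'}\frac{\beta_s\beta_{s'}}4\sum_{\eta,\eta'=\pm1}\eta\eta'\,I_{s,s'}(\eta,\eta'),\tag{C.2}$$

where $I_{s,s'}(\eta,\eta')$ is the indicator that $Y\cap(\eta P_s\times\eta'P_{s'}\times U')=\{\mathbf 0\}$. There are three cases.

- If $\dim Y=0$, the four indicators equal $1$, and the inner sum vanishes.
- If $\dim Y\ge2$, two homogeneous linear inequalities always have a nonzero solution in $Y$. The four indicators equal $0$.
- If $\dim Y=1$, that is, $\dim U'=2n-3$, write $Y=\mathbb R\mathbf w$. Condition (2), applied to $\ell_s\times\mathbb C\times U'$ and $\mathbb C\times\ell_s\times U'$, shows that neither $w_1$ nor $w_2$ lies on any line $\ell_s$. The indicator equals $1$ exactly when $\eta\operatorname{Im}(\bar u_sw_1)$ and $\eta'\operatorname{Im}(\bar u_{s'}w_2)$ have opposite signs. Hence (C.2) equals $-2f_-(w_1)f_-(w_2)$.

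Thus (C.1) states that, for every generic $\mathbf H$,

$$\sum_{U':\,\dim U'=2n-3}\Pr(U')\,f_-\big(w_1(U')\big)\,f_-\big(w_2(U')\big)=0 .\tag{C.3}$$

Each factor of $U'$ takes the dimensions $0$, $1$ and $2$ with positive probability, and $1\le2n-3\le2(N-2)$. The sum therefore includes a subspace $U'_0$ of positive probability.

We now construct a generic matrix that violates (C.3). Start from any generic matrix and multiply its second column by $e^{j\theta}$. This multiplies $w_2$ by $e^{-j\theta}$. By Lemma 3.1(ii), the matrix stays generic for all but finitely many $\theta\in[0,2\pi)$. By Proposition 3.2, we can choose such a $\theta$ with $f_-(w_2(U'_0))\ne0$.

Let $\mathbf h_1,\mathbf h_2$ be the first two columns of the resulting matrix, and replace $\mathbf h_2$ by $\mathbf h_2-t\mathbf h_1$ with $t$ real. Again, the matrix stays generic for all but finitely many $t$. For each $U'$, the pair $(w_1,w_2)$ becomes $(w_1+tw_2,w_2)$. Since $w_2$ lies on no line $\ell_s$, we have $f_-(w_1+tw_2)=f_-(w_2)$ for all $U'$ once $t$ is large. The left side of (C.3) is then $\sum\Pr(U')f_-(w_2(U'))^2>0$, a contradiction.

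*Statement (ii).* Let $c$ be a corner of largest probability $\kappa_{\max}$. The cone $T_c$ is pointed. Hence the word $(c,\dots,c)$ is recovered by the $1\times N$ matrix $(1,\dots,1)$, and by all nearby matrices. Some generic matrix therefore has $\rho\ge\kappa_{\max}^N$.

On the other hand, $(1,\dots,1)\boldsymbol\Theta$ is almost surely generic. By Theorem 3.2, its average success probability is twice the coefficient of $t$ in $\big(\sum_a\mu(a)q_a(t)\big)^N$. This is at most $2N\bar\kappa^{N-1}$, where

$$\bar\kappa=\sum_a\mu(a)q_a(0)=\sum_s\frac{\pi-\alpha_{c_s}}{2\pi}\,\mu(c_s).$$

The exterior angles $\pi-\alpha_{c_s}$ are positive and sum to $2\pi$. Since the corner probabilities are not all equal, $\bar\kappa<\kappa_{\max}$. For large $N$ we get $2N\bar\kappa^{N-1}<\kappa_{\max}^N$, so $\rho$ is not constant on the generic matrices.

The final assertion follows from (i), (ii), Theorem 3.1(ii), and the fact that $\rho=1$ on generic matrices when $2n\ge dN$. $\square$
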